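# Homotopy Types of Optimal Solution Sets of $k$-Center Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the homotopy types of compact optimal solution sets of $k$-center problems, together with the action that relabels the centers. For the Euclidean norm, they are exactly the types of box complexes of $k$-uniform hypergraphs containing no $K_{2,\dots,2}$. Other strictly convex gauges give no further types, whereas arbitrary norms give every nonempty finite free complex. Consequently, the optimal solutions of a Euclidean two-center problem form a graph up to homotopy, while for three centers the unordered optimal solutions can form any finite complex. We also prove that a Euclidean optimal solution set, compact or not, is never $(k-1)$-connected, and that this bound is sharp.

## 1 Introduction and Preliminaries

Let $A=\{a_1,\dots,a_m\}\subset\mathbb R^d$ consist of distinct demand points, let $2\le k\le m$, and put $J=\{1,\dots,k\}$. Let $\rho_F$ be the Minkowski gauge of a compact convex set $F$ with $0\in\operatorname{int}F$. The *$k$-center problem* is
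$$\min\Big\{f_k^F(x)=\max_{1\le i\le m}\min_{j\in J}\rho_F(x_j-a_i)\ \Big|\ x=(x_1,\dots,x_k)\in(\mathbb R^d)^k\Big\}.\tag{1}$$
Its optimal solution set is denoted by $S_k^F$. For the Euclidean unit ball we write $f_k$ and $S_k$.

Long, Nam, Sharkansky and Yen [10] proved that $S_k^F$ is compact exactly when the $k$th center strictly lowers the optimal value. They showed that the one-center solution set is convex, and that $S_2$ is always compact but may be disconnected. These results lead us to ask: *Which shapes can an optimal solution set have?*

Long [9] recently represented solution sets as finite unions of Cartesian products and derived criteria for compactness and uniqueness. Van der Hoog et al. [8] estimated the loss in radius incurred by moving between optimal solutions. Wang [13] showed that coverings of planar grid domains with one spare agent form a graph up to homotopy. To our knowledge, the possible homotopy types of $S_k^F$ have not been investigated.

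Our answer uses box complexes, which go back, for hypergraphs, to Alon, Frankl and Lovász [1]. Csorba [6] and Dochtermann and Schultz [7] proved that box complexes realize all finite free complexes for the symmetric group. We show that Euclidean optimality imposes exactly one restriction on the hypergraph. Most of the work lies in realizing every permitted hypergraph by finitely many balls whose common radius is optimal.

Section 2 derives the restriction, and Section 3 proves the classification. Section 4 treats consequences and connectivity. Section 5 records what remains open.

The symmetric group $\Sigma_k$ acts on $k$-tuples by permuting components, and $\simeq$ denotes equivariant homotopy equivalence. Posets are identified with their order complexes. The compact spaces we compare are semialgebraic sets or finite unions of compact convex sets, hence absolute neighborhood retracts (ANRs). We use three standard facts about them.

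- **(T1)** Let $(X_\alpha)$ and $(Y_\alpha)$ be finite closed covers whose corresponding intersections are both empty or both contractible ANRs. By the gluing lemma, any continuous map sending each $X_\alpha$ into $Y_\alpha$ is a homotopy equivalence.
- **(T2)** A piecewise linear surjection of compact polyhedra with contractible fibers is a homotopy equivalence [12].
- **(T3)** An equivariant map between free $\Sigma_k$-ANRs that is a homotopy equivalence is an equivariant homotopy equivalence.

## 2 Optimal Solution Sets and Box Complexes

Let $\mathcal D=(D_i)_{i\in I}$ be a family of compact convex sets. A tuple *pierces* $\mathcal D$ if every $D_i$ contains one of its components. Let $P(\mathcal D)$ be the set of piercing $k$-tuples. If $r$ is the optimal value of (1), then $S_k^F=P((a_i+rF)_i)$.

The set $P(\mathcal D)$ is *separately convex*: fixing all components but one leaves a convex set. An *assignment* is a tuple $c=(I_1,\dots,I_k)$ of sets with union $I$ such that
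$$P_c=\prod_{j\in J}\ \bigcap_{i\in I_j}D_i\ne\emptyset .$$
The sets $P_c$ cover $P(\mathcal D)$; compare [9]. For finite $\mathcal D$, it follows that $P(\mathcal D)$ is compact if and only if no $k-1$ points pierce $\mathcal D$. In that case every piercing tuple has distinct components.

**Lemma 2.1.** *If $\mathcal D$ is finite and $P(\mathcal D)$ is compact, then $P(\mathcal D)\simeq\mathcal C(\mathcal D)$, where $\mathcal C(\mathcal D)$ is the poset of assignments under componentwise inclusion.*

*Proof.* Send $c$ to the point of least norm in $P_c$, and extend affinely over chains. Apply (T1) to the cones $\mathcal C(\mathcal D)_{\ge c}$ and the sets $P_c$, and then apply (T3). ∎

**Definition 2.2.** A *$k$-graph* $H$ is a nonempty family of $k$-element subsets, called edges, of a finite set $V$. A *box* is a tuple $(V_1,\dots,V_k)$ of nonempty subsets of $V$ such that $\{v_1,\dots,v_k\}$ is an edge whenever $v_j\in V_j$ for all $j$. The factors $V_j$ are necessarily disjoint. With $V$ placed as an affinely independent set, the *box complex* is
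$$\operatorname{Box}(H)=\bigcup_{\text{boxes}}\operatorname{conv}V_1\times\dots\times\operatorname{conv}V_k .$$
We call $H$ *octahedron-free* if every box has a singleton factor, that is, if $H$ contains no $K_{2,\dots,2}$. The *support* of $y\in\operatorname{conv}V$ is the set of vertices with positive barycentric coordinate.

**Lemma 2.3.** *Let $L\subset(\mathbb R^d)^k$ be a nonempty finite union of products of compact convex sets. Suppose that $L$ is $\Sigma_k$-invariant and separately convex, and that its tuples have distinct components. Then there is a finite $V\subset\mathbb R^d$ such that the $k$-graph $H$ given by the tuples in $L\cap V^k$ satisfies $\operatorname{Box}(H)\simeq L$.*

*Proof.* Call two points of $\mathbb R^d$ equivalent if they belong to the same factors of the given products. Let $V$ contain one point from each of the finitely many classes. By separate convexity, extending the inclusion $V\subset\mathbb R^d$ affinely gives an equivariant map $\operatorname{Box}(H)\to L$.

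Consider the maximal nonempty products $C_1\times\dots\times C_k\subset L$. Their factors are compact, convex, and unions of classes. These finitely many products cover $L$, and the cells of the boxes $(V\cap C_j)_j$ cover $\operatorname{Box}(H)$. Corresponding intersections are convex, and are nonempty simultaneously because $V$ meets every class. Apply (T1) and (T3). ∎

**Theorem 2.4.** *If $S_k^F$ is compact, then $S_k^F\simeq\operatorname{Box}(H)$ for some $k$-graph $H$. If $F$ is strictly convex, then $H$ can be chosen octahedron-free.*

*Proof.* Apply Lemma 2.3 to $S_k^F$, and let $r$ be the optimal value. Suppose that $F$ is strictly convex and that $(\{v_j,v_j'\})_j$ is a box with $v_j\ne v_j'$ for all $j$. Each set $a_i+rF$ contains one whole pair $\{v_j,v_j'\}$, since otherwise some edge of the box would miss it. Hence $r>0$, and the tuple of midpoints has objective value less than $r$. This is impossible. ∎

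**Example 2.5.** Let $A$ be the vertex set of an equilateral triangle of side $1$ in the Euclidean plane. In an optimal pair, one center is the midpoint of a side. The other lies anywhere in the disc of radius $1/2$ about the opposite vertex, and this disc contains the other two midpoints. Thus $S_2$ is a necklace of six discs. It is equivalent to the hexagon $\operatorname{Box}(K_3)$.

## 3 Problems with Prescribed Solution Sets

*Does every octahedron-free $k$-graph come from a Euclidean problem?* We will first realize its box complex as the piercing set of infinitely many balls. We then pass to finitely many balls and equalize their radii. The first lemma puts the hypergraph in a suitable position.

**Lemma 3.1.** *Let $H_0$ be a $k$-graph on $n$ vertices, and let $0<\delta<1$. There is a $k$-graph $H$ with $\operatorname{Box}(H)\simeq\operatorname{Box}(H_0)$, octahedron-free if $H_0$ is, whose vertices are linearly independent vectors such that every $y\in\operatorname{Box}(H)$ satisfies:*

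(a) *the $y_j$ are pairwise orthogonal, and $n^{-1/2}\le\|y_j\|\le2$;*

(b) *the supports of all but at most one of the $y_j$ have diameter at most $\delta$.*

*Proof.* Identify the vertices of $H_0$ with those of the standard simplex $\Delta\subset\mathbb R^n$. Fix an integer $N\ge2$. For $t\in[0,1]$, let $\pi(t)$ be the convex hull of the multiples of $1/N$ nearest to $t$. The graph of $\pi$ is a staircase of horizontal and vertical segments. Each set $\{t\mid\tau\in\pi(t)\}$ is an interval of length at most $1/N$.

A *state* is a triple $(p,\mu,\kappa)\in\Delta\times[0,1]\times\mathbb R^n$. When $\mu>0$, the vector $\kappa$ will record the approximate positions of the other centers. Let $L$ consist of the $k$-tuples of states satisfying:

1. $(p_1,\dots,p_k)\in\operatorname{Box}(H_0)$.
2. $\kappa_j(v)\in\mu_j\,\pi\big(\sum_{l\ne j}p_l(v)\big)$ for every $j$ and every coordinate $v$.
3. $\max_j\mu_j=1$.
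4. Either all $p_j$ are vertices, or some $p_j$ is a vertex with $\mu_j=0$.

Condition 4 is imposed only if $H_0$ is octahedron-free.

Fix a box in condition 1, staircase segments in condition 2, and witnesses for conditions 3 and 4. Since the factors of a box are disjoint, each remaining constraint is linear and involves only one state. So $L$ is a finite union of products of polytopes.

To check separate convexity, fix all states except the $j$th. Conditions 1–3 define a convex set. Condition 4 is automatic if another $p_l$ is a vertex with $\mu_l=0$. Otherwise it requires that $p_j$ be a vertex, and also that $\mu_j=0$ unless all other $p_l$ are vertices. If another $\mu_l$ is positive, condition 2 allows at most one vertex $p_j$, so the section is convex. If all other $\mu_l$ vanish, then no other $p_l$ is a vertex. Conditions 3 and 4 then conflict, and the section is empty.

Next consider a fiber of the projection $L\to\operatorname{Box}(H_0)$. Move each $\kappa_j(v)$ linearly to $\mu_j$ times a fixed point of the interval in condition 2. This retracts the fiber onto the set of allowed vectors $\mu$. If condition 4 is absent or all $p_j$ are vertices, that set is star-shaped about $(1,\dots,1)$. Otherwise some $p_j$ is a vertex and some $p_l$ is not. The set is then nonempty, and it contracts by raising $\mu_l$ to $1$ and afterwards lowering the other entries to $0$. By (T2) and (T3), $L\simeq\operatorname{Box}(H_0)$.

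Let $H$ be obtained from $L$ by Lemma 2.3. Under condition 4, every tuple in $L$ has a state whose entries all lie in $\{0,1\}$. A box without a singleton factor would contradict this, by separate convexity. So $H$ is octahedron-free if $H_0$ is.

Finally, represent each vertex $z=(p,\mu,\kappa)$ of $H$ by $(p,\varepsilon e_z)$, where the $e_z$ are orthonormal. Choose $N$ and $\varepsilon>0$ with $n/N^2+2\varepsilon^2\le\delta^2$. Then (a) holds. Every box has a factor containing a state with $\mu=1$. By condition 2, the $p$-parts within any other factor differ by at most $1/N$ in each coordinate. This gives (b). ∎

Fix such an $H$, with vertex set $V\subset\mathbb R^d$ and $d>|V|+k$. Choose affine functions $\chi_v$ that equal $1$ at $v$ and $0$ on $V\setminus\{v\}$, and put
$$s(z)=\sum_{v\in V}\|v\|^2\chi_v(z)-\|z\|^2 .$$
For $z\in\operatorname{conv}V$ we have $s(z)=\sum_v\chi_v(z)\|v-z\|^2$, which is at most the squared diameter of the support of $z$.

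The ball with center $a$ and radius $r\ge0$ is $D_\phi=\{z\mid\phi(z)\le s(z)\}$, where the affine function $\phi$ is defined by $\phi-s=\|\cdot-a\|^2-r^2$. Call a ball *admissible* if it meets every edge, and call $U\subset V$ *independent* if it contains no edge. Since $s$ vanishes on $V$, the admissible balls are parametrized by the union of the cones
$$\Phi_U=\{\phi\text{ affine}\mid\phi\le0\text{ on }V\setminus U\},\qquad U\text{ independent}.$$
Let $Q$ be the set of $k$-tuples piercing all admissible balls.

**Lemma 3.2.** *We have $x\in Q$ if and only if there are $y\in\operatorname{Box}(H)$ and a row-stochastic matrix $\Lambda=(\lambda_{jl})$ such that*
$$y_j=\sum_l\lambda_{jl}x_l,\qquad\sum_l\lambda_{jl}\|x_l-y_j\|^2\le s(y_j)\qquad(j\in J).\tag{2}$$
*The pair $(y,\Lambda)$ is unique up to permuting the indices $j$.*

*Proof.* Call $z$ *reachable* if $z=\sum_l\lambda_lx_l$ for a probability vector $\lambda$ with $\sum_l\lambda_ls(x_l)\ge0$. The last inequality is equivalent to $\sum_l\lambda_l\|x_l-z\|^2\le s(z)$.

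The tuple $x$ pierces all $D_\phi$ with $\phi\in\Phi_U$ exactly when the convex set $\{(\phi(x_l)-s(x_l))_l\mid\phi\in\Phi_U\}$ misses the open positive orthant. By separation, this means that some probability vector $\lambda$ satisfies $\phi(\sum_l\lambda_lx_l)\le\sum_l\lambda_ls(x_l)$ for all $\phi\in\Phi_U$. Since $\Phi_U$ is a cone, we obtain
$$x\in Q\iff\operatorname{conv}(V\setminus U)\text{ contains a reachable point for every independent }U.\tag{3}$$
An independent set misses some factor of every box, so (2) implies $x\in Q$.

Conversely, let $x\in Q$, and let $W$ be the affine hull of its components. Sets of fewer than $k$ vertices are independent. We can therefore choose, successively, reachable points $z_j\in\operatorname{conv}(V\setminus\{w_1,\dots,w_{j-1}\})$ and vertices $w_j$ in the support of $z_j$. The matrix $(\chi_{w_i}(z_j))$ is triangular and invertible. Hence the $\chi_{w_i}$ restrict to a basis of the affine functions on $W$. In particular, they have no common zero there.

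Now choose reachable points $y_j\in\operatorname{conv}(V\setminus\{w_l\mid l\ne j\})$. Then $\chi_{w_j}(y_j)>0$, so the $y_j$ form an affine basis of $W$ and
$$W\cap\operatorname{conv}V=\operatorname{conv}\{y_1,\dots,y_k\}.\tag{4}$$
If each $v_j$ lies in the support of $y_j$, then $\operatorname{conv}(V\setminus\{v_1,\dots,v_k\})$ misses the set (4). By (3), $\{v_1,\dots,v_k\}$ is an edge. Thus $y\in\operatorname{Box}(H)$.

For any solution of (2), both $x$ and $y$ are affine bases of $W$, and (4) holds because the supports are disjoint. This proves uniqueness. ∎

**Lemma 3.3.** *If $\delta$ is sufficiently small in terms of $k$ and $n$, then $Q$ is compact and deformation retracts onto $\operatorname{Box}(H)$.*

*Proof.* The positive constants $c$ and all implied constants depend only on $k$ and $n$. Let $x,y,\Lambda$ satisfy (2). By Lemma 3.1(b), $s(y_j)\le\delta^2$ for all $j$ except possibly one index $b$. Each such $y_j$ lies within $\delta$ of some $x_l$. The $y_j$ are at mutual distance at least $c$, so we can reorder $y$ to obtain $\|x_j-y_j\|\le\delta$ for $j\ne b$.

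Taking the inner product of $y_b=\sum_l\lambda_{bl}x_l$ with $y_b$ gives $\lambda_{bb}\langle x_b,y_b\rangle\ge c$. By (2), we also have $\lambda_{bb}\|x_b\|^2=O(1)$. Together with orthogonality, these bounds give
$$\|x_b\|=O(1),\qquad\lambda_{bb}\ge c,\qquad\|x_l-y_j\|\ge c\quad(l\ne j).$$
Put $\beta_j=1-\lambda_{jj}$. Then (2) yields $\beta_j=O(\delta^2)$ for $j\ne b$.

It follows that $Q$ is compact, and that exactly one ordering of $y$ has $\|x_j-y_j\|\le\delta$ for at least $k-1$ indices. The triples $(x,y,\Lambda)$ ordered in this way form a compact set that projects bijectively onto $Q$. So $y$ and $\Lambda$ depend continuously on $x$.

For $0\le t\le1$, let $\Lambda_t=(1-t)\mathrm{Id}+t\Lambda$. Up to $O(\delta^2)$, this matrix differs from the identity only in row $b$, whose diagonal entry is at least $c$. Hence $x(t)=\Lambda_t^{-1}y$ and its derivative are $O(1)$. This path joins $y$ to $x$, and it is constant if $x\in\operatorname{Box}(H)$. It remains to show that it stays in $Q$.

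Put
$$q_j(t)=\sum_{l\ne j}\lambda_{jl}(x_l(t)-y_j),\qquad\gamma_j(t)=\frac{t}{1-t\beta_j}.$$
Then $x_j(t)=y_j-\gamma_jq_j$. For $j\ne b$, both $x_j(t)-y_j$ and $\dot x_j(t)$ are therefore $O(\delta^2)$. Consequently $q_j=O(\beta_j)$ and $\dot q_j=O(\delta^2)$ for every $j$. With $u=\sum_{l\ne b}\lambda_{bl}(y_b-y_l)$, we also get
$$x_b(t)=y_b+\gamma_bu+O(\delta^2),\qquad\dot x_b(t)=\dot\gamma_bu+O(\delta^2).$$
Orthogonality gives $\langle u,y_b-y_j\rangle\ge0$ for $j\ne b$. Thus, whenever $l\ne j$, the function $\|x_l(t)-y_j\|^2$ is at least $c$ and has derivative at least $-O(\delta^2)$.

For the triple $(x(t),y,\Lambda_t)$, the left side of the inequality in (2) is
$$\sigma_j(t)=t\sum_{l\ne j}\lambda_{jl}\|x_l(t)-y_j\|^2+t\gamma_j\|q_j\|^2 .$$
Since $t\gamma_j$ is increasing, our estimates give $\dot\sigma_j\ge(c-O(\delta^2))\beta_j\ge0$. Hence $\sigma_j(t)\le\sigma_j(1)\le s(y_j)$, and $x(t)\in Q$. ∎

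From now on, $\delta$ is fixed as in Lemma 3.3. The next lemma will certify that our radius is optimal.

**Lemma 3.4.** *Let $H$ be octahedron-free. For every sufficiently large $R$, there is a finite family $\mathcal T_R$ of admissible balls of radius $R$ such that every tuple in $P(\mathcal T_R)$ has a component in $V$.*

*Proof.* Compactify $\mathbb R^d\setminus V$ by adding a point $\infty$ and, at each $v\in V$, the sphere of unit directions of approach $(v,u)$. Call this space $\Omega$. Every $\omega\ne\infty$ has a base point in $\mathbb R^d$. With $g=\phi-s$, say that $D_\phi$ *excludes* $\omega$ in any of the following cases:

- $\omega=\infty$;
- $g$ is positive at the base point of $\omega$;
- $\omega=(v,u)$, $g(v)=0$, and $\langle\nabla g(v),u\rangle>0$.

Since $g$ is convex and coercive, the excluded points form an open set. We claim that for every $(\omega_1,\dots,\omega_k)\in\Omega^k$, one admissible ball excludes all the $\omega_j$.

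Suppose not. Let $x$ be the tuple of base points, with $\infty$ replaced by an arbitrarily distant point. Then $x\in Q$. Since $Q$ is bounded, no $\omega_j$ equals $\infty$. Take $y$ and $W$ as in the preceding proofs, and let $V_j$ be the support of $y_j$. Let $J_0$ be the set of indices for which $V_j$ is a singleton $\{v_j\}$. For $j\in J_0$, (2) and $\lambda_{jj}>0$ give $x_j=v_j$, so $\omega_j=(v_j,u_j)$.

A *selection* is a set $E=\{w_1,\dots,w_k\}$ with $w_l\in V_l$. For any selection, the functions $\chi_w$ with $w\in E$ restrict to a basis of the affine functions on $W$.

Fix $j\in J_0$ and a selection $E$. For $\eta\ge0$, choose $\phi$ in the span of these functions with
$$\phi(z)-s(z)=\|z-v_j\|^2+\eta\langle u_j,z-v_j\rangle\qquad(z\in W).$$
It vanishes at $v_j$ and on $V\setminus E$, so $D_\phi$ is admissible. For small $\eta$, this ball excludes every $\omega_l$ with $l\ne j$. Taking $\eta>0$ shows that $u_j$ is not parallel to $W$. Taking $\eta=0$ and adding a large multiple of an affine function $\psi$ shows that
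$$\psi=0\text{ on }W\ \text{ and }\ \psi\le0\text{ on }V\setminus E\quad\Longrightarrow\quad\langle\nabla\psi,u_j\rangle\le0.\tag{5}$$
By Farkas' lemma,
$$u_j=\zeta+\sum_{v\in V\setminus E}c_v(v-v_j),$$
where $\zeta$ is parallel to $W$ and the coefficients $c_v\ge0$ are not all zero.

If $v\in V_l\setminus\{w_l\}$, apply (5) to $\psi=\chi_v/\chi_v(y_l)-\chi_{w_l}/\chi_{w_l}(y_l)$, using the selection in which $v$ replaces $w_l$. This gives $c_v=0$. Hence $\langle\nabla\chi_w,u_j\rangle=c_w\ge0$ for every vertex $w\notin\bigcup_lV_l$, with strict inequality for at least one such vertex $w_j'$.

The sets $\{v_j,w_j'\}$ for $j\in J_0$ and $V_l$ for $l\notin J_0$ all have at least two elements, so they do not form a box. Choose one element from each so that the resulting set $U$ is independent. Let $J_1$ be the set of indices at which $w_j'$ was chosen. Replacing these choices by $v_j$ gives a selection $E$.

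Choose $\phi$ in the span of the $\chi_w$, $w\in E$, with $\phi(x_j)=0$ for $j\in J_1$ and $\phi(x_l)=s(x_l)+1$ otherwise. Then $\phi+M\sum_{j\in J_1}\chi_{w_j'}$ belongs to $\Phi_U$ and agrees with $\phi$ on $W$. For large $M$, its ball excludes all the $\omega_j$. This proves the claim.

By compactness of $\Omega^k$, finitely many balls suffice in the claim. Let $R$ exceed their radii. Given a tuple in $\Omega^k$, take one of these balls that excludes it, with center $a$ and radius $r$. Consider the affine hull of $V$, of $a$, of the base points, and of the points $v+u$ for components $(v,u)$. Its dimension is at most $|V|+k<d$.

Move $a$ orthogonally to this hull by $\sqrt{R^2-r^2}$, and use the radius $R$. The function $g$ is unchanged on the hull, so the new ball is admissible and still excludes the tuple. A second application of compactness gives $\mathcal T_R$. ∎

To pass to finitely many balls without changing the homotopy type, we need a known fact from semialgebraic geometry.

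**Lemma 3.5.** *Let $(X_t)_{0<t\le t_0}$ be a semialgebraic family of compact sets, increasing with $t$, and let $X_0=\bigcap_tX_t$. Then $X_0\hookrightarrow X_\varepsilon$ is a homotopy equivalence for all small $\varepsilon>0$.*

*Proof.* For small $\varepsilon$, the set $\{(x,t)\mid 0\le t\le\varepsilon,\ x\in X_t\}$ is compact by Hardt's triviality theorem. By the triangulation theorem for semialgebraic functions, it deformation retracts onto $X_0\times\{0\}$ when $\varepsilon$ is small; see [5] for both theorems. Increasing $t$ deformation retracts it onto $X_\varepsilon\times\{\varepsilon\}$. The resulting equivalence $X_0\to X_\varepsilon$ is the inclusion. ∎

**Lemma 3.6.** *Let $K\subset(\mathbb R^d)^k$ be compact and semialgebraic, and let $\Phi$ be a finite union of compact convex semialgebraic sets of affine functions. For $\Psi\subset\Phi$, put $K(\Psi)=K\cap P((D_\phi)_{\phi\in\Psi})$. Then $K(\Phi)\hookrightarrow K(\Psi)$ is a homotopy equivalence for some finite $\Psi\subset\Phi$.*

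*Proof.* It suffices to replace one convex piece of positive dimension by finitely many sections of smaller dimension, since repeating this step ends with finitely many points. After absorbing the other pieces into $K$, we may assume that $\Phi$ is convex. Choose an affine surjection $\ell:\Phi\to[0,1]$. For each $x$, the set
$$T(x)=\ell\big(\{\phi\in\Phi\mid\phi(x_j)>s(x_j)\text{ for all }j\}\big)$$
is an interval, possibly empty. For $0\le a<b\le1$, the set
$$K_{a,b}=\{x\in K\mid T(x)\subset(a,b)\}=K\big(\Phi\setminus\ell^{-1}((a,b))\big)$$
is compact and semialgebraic. Call $[a,b]$ *good* if $K(\Phi)\hookrightarrow K_{a,b}$ is a homotopy equivalence.

By Lemma 3.5, all sufficiently short intervals with a prescribed endpoint are good. Consider the points that can be reached from $0$ by finitely many consecutive good intervals. Their supremum can itself be reached, and it must equal $1$. So there is a partition $0=t_0<\dots<t_p=1$ into good intervals.

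Since $T(x)$ is an interval,
$$K\Big(\bigcup_i\ell^{-1}(t_i)\Big)=\bigcup_iK_{t_i,t_{i+1}}.$$
Any two sets on the right intersect exactly in $K(\Phi)$. Each strongly deformation retracts onto $K(\Phi)$, because compact semialgebraic pairs are triangulable. These retractions glue together. ∎

**Lemma 3.7.** *Let $\mathcal D$ be a finite family of balls in $\mathbb R^d$ with centers $a_i$ and radii $r_i\le R$, $i\in I$, such that $P(\mathcal D)$ is compact. There is a finite demand set $A\subset\mathbb R^d\times\mathbb R^{d'}$ for which $\{f_k\le R\}$ is compact and $\{f_k\le R\}\simeq P(\mathcal D)$. It contains $(a_i,0)$ whenever $r_i=R$.*

*Proof.* Put $h_i=\sqrt{R^2-r_i^2}$. The *copies* of $i$ are the points $(a_i,h_ie_{i,t})$, $t=1,2,\dots$, where the $e_{i,t}$ are orthonormal. Copies are counted by their indices, even when they coincide. Call $\nu\in\mathbb Z_{\ge0}^I$ *feasible* if one ball of radius $R$ can contain $\nu_i$ copies of every $i$. By symmetry and orthogonal projection, this depends neither on the choice of copies nor on unused coordinates.

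By Dickson's lemma, the set of infeasible vectors has finitely many minimal elements. Let $N\ge1$ bound their entries. Then any entry of a feasible vector that is at least $N$ can be increased arbitrarily without losing feasibility.

Take $kN$ copies of each $i$ to form $A$, and let $\mathcal D'$ be the indexed family of balls of radius $R$ about them. For a feasible set $B$ of copies, let $\alpha(B)$ be the set of $i$ having at least $N$ copies in $B$. For every $M$, some point $(z,w)$ is within distance $R$ of $M$ copies of each $i\in\alpha(B)$. One of these copies of $i$ has $w_{i,t}\le\|w\|/\sqrt M$, and so
$$\|z-a_i\|^2\le r_i^2+\frac{2h_i\|w\|}{\sqrt M}-\|w\|^2\le r_i^2+\frac{h_i^2}{M}.$$
Letting $M\to\infty$ gives $\bigcap_{i\in\alpha(B)}D_i\ne\emptyset$.

By the pigeonhole principle, no $k-1$ points pierce $\mathcal D'$, and $\alpha$ induces an order-preserving map $\mathcal C(\mathcal D')\to\mathcal C(\mathcal D)$. Replacing each index by all its copies gives a map $\iota$ in the other direction, with $\alpha\iota=\mathrm{id}$. By the choice of $N$, the set $B\cup\iota\alpha(B)$ is feasible. Comparable order-preserving maps are homotopic, so
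$$B\ \subset\ B\cup\iota\alpha(B)\ \supset\ \iota\alpha(B)$$
shows that $\iota\alpha$ is homotopic to the identity. Now apply (T3) and Lemma 2.1. ∎

We can now prove the classification.

**Theorem 3.8.** *Let $k\ge2$. For a $\Sigma_k$-space $X$, the following are equivalent:*

(a) *$X\simeq S_k$ for a Euclidean problem with compact optimal solution set.*

(b) *$X\simeq S_k^F$ for a problem with strictly convex $F$ and compact optimal solution set.*

(c) *$X\simeq\operatorname{Box}(H_0)$ for an octahedron-free $k$-graph $H_0$.*

*Proof.* The implication (a)⇒(b) is immediate, and (b)⇒(c) is Theorem 2.4. Assume (c), and construct $H$ and $Q$ as above.

Since $Q$ is bounded, no $k-1$ points pierce all admissible balls. By compactness of $(\mathbb R^d\cup\{\infty\})^{k-1}$, the same holds for some finite family $\mathcal D_0$ of admissible balls.

Let $\Phi^R$ parametrize the admissible balls of radius at most $R$, and let $Q_R$ be their piercing set. The squared radius of $D_\phi$ is a convex quadratic function of $\phi$, and every admissible ball meets $V$. Hence $\Phi^R$ is the union of the compact convex semialgebraic sets $\Phi^R\cap\Phi_U$.

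For large $R$, the sets $Q_R\subset P(\mathcal D_0)$ are compact and decrease to $Q$. By Lemmas 3.3 and 3.5, the inclusion $\operatorname{Box}(H)\hookrightarrow Q_R$ is a homotopy equivalence for all large $R$. Fix such an $R$ for which Lemma 3.4 also applies.

Apply Lemma 3.6 with $K=P(\mathcal D_0\cup\mathcal T_R)$ and $\Phi=\Phi^R$. Together with (T3), it gives a finite family $\mathcal D\supset\mathcal D_0\cup\mathcal T_R$ of balls of radius at most $R$ with $P(\mathcal D)\simeq X$. Lemma 3.7 then provides a demand set for which $\{f_k\le R\}$ is compact and equivalent to $X$.

This demand set contains the centers of the balls in $\mathcal T_R$. If $f_k(x)<R$, then projecting the components of $x$ to $\mathbb R^d$ would give an interior point of $P(\mathcal T_R)$. By Lemma 3.4, there is no such point. Therefore $\{f_k\le R\}=S_k$. ∎

Without strict convexity, the restriction disappears.

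**Theorem 3.9.** *Let $k\ge2$. Up to equivariant homotopy equivalence, the compact sets $S_k^F$ are exactly the nonempty finite simplicial complexes with a free $\Sigma_k$-action. All of them occur with centrally symmetric $F$.*

*Proof.* Necessity follows from Theorem 2.4. Conversely, Dochtermann and Schultz [7] proved that every such complex $X$ is equivariantly homotopy equivalent to $\operatorname{Hom}(K_k,G)$ for some finite loopless graph $G$. This is the box complex of the $k$-graph of $k$-cliques of $G$.

Repeat the preceding construction without $\mathcal T_R$, and apply Lemma 3.7 with a radius $R'>R$. All copies are then distinct. We obtain $m>k$ points $a_i$ for which $\{f_k\le R'\}$ is compact and equivalent to $X$.

Let $F$ be the product of the Euclidean unit ball and $[-1,1]^m$, and put $a_i'=(a_i,2R'e_i)$. These points are at mutual $\rho_F$-distance at least $2R'$, so the optimal value is at least $R'$. The cubes $2R'e_i+[-R',R']^m$ have a common point. Hence the sets $a_i'+R'F$ have the same assignments as the Euclidean balls of radius $R'$ about the $a_i$. The optimal value is therefore $R'$, and $S_k^F\simeq X$ by Lemma 2.1. ∎

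## 4 Connectivity of Optimal Solution Sets

Theorem 3.8 separates the case of two centers from all others.

**Corollary 4.1.** *Up to equivariant homotopy equivalence, the Euclidean solution sets $S_2$ are exactly the nonempty finite graphs with an involution that fixes no point.*

*Proof.* The set $S_2$ is always compact [10, Theorem 2.12]. A $2$-graph $G$ is octahedron-free exactly when it has no $4$-cycle, and we may discard its isolated vertices. Write $N(v)$ for the set of neighbors of $v$. Then $\operatorname{Box}(G)$ is the union of the simplices $\{v\}\times\operatorname{conv}N(v)$ and $\operatorname{conv}N(v)\times\{v\}$, which meet only at ordered edges. By (T1) and (T3), we recover the known fact that $\operatorname{Box}(G)$ is equivalent to the bipartite double cover of $G$.

Conversely, a graph with a free involution is a double cover of its quotient, described by labeling the edges of the quotient by $\mathbb Z_2$. Replace edges labeled $1$ by paths of length $5$, and edges labeled $0$ by paths of length $6$. Attach an edge to each isolated vertex. The resulting graph has no $4$-cycle, and its bipartite double cover has the required type. ∎

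**Corollary 4.2.** *Let $k\ge3$, and let $Y$ be a nonempty finite simplicial complex. Some Euclidean problem has a compact solution set $S_k\simeq\Sigma_k\times Y$. In particular, the space $S_k/\Sigma_k$ of unordered optimal solutions is homotopy equivalent to $Y$.*

*Proof.* We use Dowker's incidence construction. Let $G$ be the bipartite incidence graph of the vertices and maximal faces of $Y$. Then $\operatorname{Box}(G)$ consists of two interchanged copies of a polyhedron $Y'$, which projects onto $Y$ with simplices as fibers. By (T2), $Y'$ is homotopy equivalent to $Y$.

Add the same $k-2$ new vertices to every edge of $G$. Each new vertex forms a singleton factor of every box. The resulting $k$-graph is thus octahedron-free and has box complex $\Sigma_k\times Y'$. Apply Theorem 3.8. ∎

By Theorem 3.9, solution sets for general norms can be arbitrarily highly connected. *How highly connected can a Euclidean solution set be?* The next bound does not require compactness.

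**Theorem 4.3.** *For $2\le k\le m$, the Euclidean solution set $S_k$ is not $(k-1)$-connected.*

*Proof.* Let $r$ be the optimal value, and let $C$ be the finite set of centers of the smallest enclosing balls of nonempty subsets of $A$. We claim that for each $x\in S_k$, some point of $C$ occurs exactly once among the components of $x$.

This is clear if $r=0$. Let $r>0$, and let $z$ be a component of $x$. If $z\notin C$, the demand points within distance $r$ of $z$ fit in a smaller ball. If $z$ occurs at least twice, they fit in two smaller balls, by the proof of [10, Theorem 2.12]. If the claim failed, we could therefore lower the optimal value.

Choose $\varepsilon>0$ such that distinct points of $C$ are more than $2\varepsilon$ apart. For $j\in J$ and $c\in C$, put
$$w_{jc}(x)=\max\Big\{0,\ \min\big\{\varepsilon,\min_{l\ne j}\|x_l-c\|\big\}-\|x_j-c\|\Big\}.$$
This matrix is nonzero by the claim, and it has at most one positive entry in each row and each column. Dividing by the sum of its entries gives an equivariant map from $S_k$ to the chessboard complex on $J\times C$, whose simplices are the partial matchings between $J$ and $C$.

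That complex has dimension at most $k-1$, and cyclic permutation of the rows is a free $\mathbb Z_k$-action on it. By Dold's theorem [11, Theorem 6.2.6], no $(k-1)$-connected $\mathbb Z_k$-space maps equivariantly to a free complex of dimension at most $k-1$. ∎

The following example shows that the bound is sharp for every $k$. Its induction is modeled on the argument for deleted products in [2].

**Example 4.4.** Let $A$ be the vertex set of a regular simplex with $m=k^2-k+1$ vertices. Since $k(k-1)<m\le k^2$, the optimal radius is the circumradius of $k$ vertices, and $S_k$ is compact. By Lemma 2.1, $S_k$ is equivalent to the poset of ordered covers of $\{1,\dots,m\}$ by $k$ sets of size at most $k$.

More generally, let $\mathcal C(m;c)$ be the poset of covers with $|I_j|\le c_j$, where the $c_j$ are nonnegative integers. Put $e=\sum_jc_j-m$. The poset is nonempty exactly when $e\ge0$, and we claim that it is then $(e-1)$-connected.

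For $m=0$ it is a point. For $m\ge1$, cover it by the subposets defined by $m\in I_j$, where $c_j\ge1$. Consider a nonempty intersection of $t$ of them. Deleting $m$ from the other sets deformation retracts it onto a copy of $\mathcal C(m-1;c')$, where $c'$ is obtained by lowering $t$ entries of $c$ by one. By induction, the intersection is $(e-t)$-connected.

The nerve theorem [3, Theorem 10.6] says that if all nonempty $t$-fold intersections are $(n-t+1)$-connected, then the union is $n$-connected exactly when the nerve is; see also [4]. Here any $e+1$ or fewer members intersect, so the nerve is $(e-1)$-connected. The claim follows with $n=e-1$.

Taking $c_j=k$ gives $e=k-1$. Thus $S_k$ is $(k-2)$-connected. For instance, the optimal triples for seven equidistant points form a simply connected space.

## 5 Conclusions

We have classified the compact optimal solution sets of problem (1) up to equivariant homotopy, for the Euclidean norm, for the class of strictly convex gauges, and for the class of all gauges. We have also shown that the largest connectivity of a Euclidean solution set is $k-2$.

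In our construction, the dimension and the number of demand points depend on the prescribed complex, and the proof gives no explicit bound on them. The classification in a fixed dimension, and that of noncompact solution sets, remain open.
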